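# Sampling Centered Polytopes in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider drawing a uniform point from a polytope $K=\{x\in\mathbb R^d: Ax\le b\}$ with $m$ constraints. For centrally symmetric $K$, we reach total variation error $\epsilon$ in $\tilde O(m^\omega+m^{33/14})$ arithmetic operations, where $\omega$ is the exponent of matrix multiplication. Since $33/14<2.358$ and the best bound on $\omega$ is about $2.371$, this is the current cost of solving one linear program, or even one dense linear system. The same bound holds for every polytope if a warm start or an approximate centroid is given. No rounding of $K$ is assumed. Starting only from the analytic center, the cost is $\tilde O(m^{5/2})$ for every polytope. For $m=O(d)$, the earlier bounds known to us are about $d^4$.

The algorithm runs a billiard inside $K$ and builds its preconditioner from the impulses that the particle gives to the facets. Its analysis rests on a reverse Cramér–Rao inequality, which bounds the covariance of a polytope from above in terms of the pressures on its facets.

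## 1 Introduction

Sampling from a log-concave distribution is the randomized counterpart of convex optimization, and a basic question is how much more it costs. Shen and Lee [SL19] described the situation in 2019. Optimization takes $\min(\sqrt\kappa,d)$ steps for condition number $\kappa$, while $\min(\kappa,d^2)$ steps was regarded as the barrier for sampling. Their randomized midpoint method came close to $\kappa$ by simulating a second-order dynamics. In the well-conditioned regime the gap has since narrowed greatly [CCLZ26, OAI26a].

This paper concerns the other regime, where no condition number is available. Its standard example is the uniform distribution $\mu$ on a polytope
$$K=\{x\in\mathbb R^d: s_i(x)\ge0,\ i=1,\dots,m\},\qquad s_i(x)=b_i-\langle a_i,x\rangle .$$
The matching optimization problem is linear programming, which takes $\tilde O(m^\omega)$ time at the current value of $\omega$ [CLS19]. Sampling has remained far more expensive (Table 1).

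We close this gap when a suitable center is known. Call a point $y$ **$\Lambda$-balanced** if
$$\Lambda^{-1}\,\mathbb E_\mu s_i\le s_i(y)\le\Lambda\,\mathbb E_\mu s_i\quad\text{for all }i. \tag{1}$$
The centroid is $1$-balanced, so the center of a symmetric polytope is too. The average of $O(\log(m/\epsilon))$ independent points from an $O(1)$-warm distribution is $O(\log(m/\epsilon))$-balanced with probability $1-\epsilon$. Condition (1) is affine invariant and gives no information about the shape of $K$. From such a point we sample in $\tilde O(m^\omega+m^{33/14})$ operations.

| Algorithm | Input | Cost |
|---|---|---|
| Dikin walk [KN12, LLV20] | warm start | $d^4$ |
| Riemannian HMC [LV18, GKV24] | warm start | $d^{\omega+5/3}$ |
| Rounding [LPST26], then a random walk | cold start | $d^3$ membership queries |
| Ball walk [MV19] with [Kla23] | warm start and isotropic position | $d^3$ |
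| **This paper** | symmetric $K$, or warm start | $d^\omega+d^{33/14}$ |
| **This paper** | analytic center | $d^{5/2}$ |

*Table 1: Cost of one sample for a dense polytope with $m=O(d)$, up to logarithmic factors. Costs are arithmetic operations unless stated otherwise.*

### 1.1 Contributions

A random walk needs a metric that is long in the directions where $K$ is long. The usual way to get one is to estimate the covariance $\Sigma$ from $d$ samples, which multiplies the cost of sampling by $d$. We use the collisions along the trajectory instead, since there are about $d$ of them per unit of time. This takes three steps.

1. We prove that the pressures $p_i$ on the facets satisfy
$$\sum_i\frac{p_i}{\mathbb E s_i}\,a_ia_i^T\preceq\Sigma^{-1}.$$
So a particle whose mass is built from the pressures is never too slow. The Cramér–Rao inequality bounds information *below* by $\Sigma^{-1}$, and this inequality goes the other way.
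2. We show that short billiard trajectories, started from only polylogarithmically many samples, give a mass that is also heavy enough to keep collisions infrequent.
3. We bound the number of collisions far from equilibrium. This lets the target move by a large amount in each phase, so only $O(\log m)$ phases are needed.

We do not reach matrix multiplication time for an asymmetric polytope from a cold start. The only missing step is finding a balanced point, for which our bound is $\tilde O(m^{5/2})$. We count exact real operations and have not optimized the logarithmic factors.

### 1.2 Paper Organization

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the algorithms and results. The proofs are in the appendices: the pressure inequality in Appendix A, the billiard in Appendix B, the learning step in Appendix C, and the two sampling theorems in Appendices D and E.

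## 2 Background

A polytope sampler makes two choices: a Markov process, and a metric in which to run it.

### 2.1 The Markov Process

Billiards were proposed for sampling by Gryazina and Polyak [GP14] and, with a harmonic force, by Pakman and Paninski [PP14]. Once the Gram matrix of the constraints is stored, a collision costs $O(m)$ operations [CFTZ21]. We redraw the normal speed at each collision, as at a thermal wall in kinetic theory. Every collision then carries a definite impulse, so counting collisions reduces to bounding the total impulse.

Our mixing proof differentiates a Wasserstein distance twice in time. This idea is due to Lu [Lu26] for underdamped Langevin diffusion, and Monmarché and Wang [MW26] used it for randomized Hamiltonian Monte Carlo. We prove a version with walls and an arbitrary comparison measure. Its boundary term counts the collisions.

### 2.2 The Metric

The Dikin walk and Riemannian HMC use a barrier metric that changes with the position. They need no preprocessing, but they take many expensive steps. The alternative is a fixed metric found by rounding, combined with annealing [CV18]. Liu, Peng, Stepin and Tang [LPST26] showed that $\tilde\Theta(d^3)$ membership queries are necessary and sufficient for isotropic rounding. Our metric is fixed within each phase. It only bounds the covariance from one side, and we never compute an isotropic position.

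The pressure inequality is related to the local logarithmic Brunn–Minkowski inequality studied by Kolesnikov and Milman [KM22]. Its proof uses moment maps [CK15, Fat19]. We recall the fourth-order computation in Lemma 6 from OpenAI's work on the logarithmic Brunn–Minkowski conjecture for symmetric bodies [OAI26b], and claim no novelty for that lemma. We prove it in full and apply it, without symmetry, to translations.

## 3 Notations and Definitions

The polytope $K$ is bounded and has nonempty interior, so $m>d$. We assume that no two constraints define the same hyperplane. Arithmetic operations, comparisons, elementary functions and standard random draws have unit cost. We fix $\omega\le5/2$ such that $m\times m$ matrices can be multiplied, inverted and factored in $O(m^\omega)$ operations.

Let $\ell=c_0\Lambda\log(m/\epsilon)$ for a large constant $c_0$. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le\ell^{O(1)}b$. "With high probability" means with probability $1-e^{-\Omega(\ell)}$.

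### 3.1 Metrics and Targets

For $P\succ0$, let $\|x\|_P^2=x^TPx$, and let $W_P$ be the 2-Wasserstein distance in this norm. The Dikin matrix at an interior point $y$ is
$$D_y=\sum_i a_ia_i^T/s_i(y)^2 .$$
It satisfies $\|a_i\|_{D_y^{-1}}\le s_i(y)$, so its unit ellipsoid around $y$ lies in $K$.

Let $\nu_{P,y}$ have density proportional to $\exp(-\frac12\|x-y\|_P^2)$ on $K$. In particular $\nu_{0,y}=\mu$. For such a measure $\nu$, let $\Sigma_\nu$ be its covariance. The **pressure** on constraint $i$ is
$$p_i=\frac1{|a_i|}\int_{K\cap\{s_i=0\}}\nu(x)\,dS(x).$$

### 3.2 Facts about Log-Concave Measures

**(F1)** A nonnegative log-concave variable $s$ with mean $1$ satisfies $\mathbb P(s\le t)\le t$, $\mathbb Es^2\le2$ and $\mathbb Ee^{s/2}\le2$.

**(F2)** A log-concave density on $\mathbb R^j$ is at least $e^{-j}$ times its maximum at its centroid [Fra97].

**(F3)** If $\nu$ is log-concave and $N\preceq\beta\Sigma_\nu^{-1}$, then its Poincaré constant in $\|\cdot\|_N$ is at most $\gamma=O(\beta\log(d+1))$ [Kla23]. This has three consequences, with universal constants [GM83, Pey18]:

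- Every $1$-Lipschitz $F$ satisfies $\mathbb E_\nu e^{c|F-\mathbb EF|/\sqrt\gamma}\le2$.
- Sets $U,U'$ at distance $r$ satisfy $\nu(U)\nu(U')\le4e^{-cr/\sqrt\gamma}$.
- Every $\rho$ satisfies $W_N^2(\rho,\nu)\le4\gamma\,\chi^2(\rho\|\nu)$.

### 3.3 Normalization

Translate the balanced point to the origin and add the constraints $s_i(x)\le\ell s_i(0)$. By (F1), this removes at most an $\epsilon/10$ fraction of the volume, and the origin remains $O(\Lambda)$-balanced. We keep the names $K,m,\mu$ for the new polytope and put $D=D_0$. Then
$$\|x\|_D^2\le m\ell^2\ \text{ on }K,\qquad D\preceq\ell^2D_z\ \text{ for every interior }z. \tag{2}$$
This normalization is in force in Lemma 3 and in the proof of Theorem 4.

## 4 Algorithms and Results

### 4.1 The Thermal Billiard

> **Algorithm 1: Billiard$(x,P,y,\alpha)$**, where $\alpha\in\{0,1\}$.
>
> 1. Draw $v\sim\mathcal N(0,P^{-1})$, and draw a duration with density $\frac12\sin t$ on $[0,\pi]$.
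> 2. For that duration follow $\dot x=v$, $\dot v=-\alpha(x-y)$.
> 3. On hitting facet $i$, let $\xi=\langle a_i,v\rangle/\|a_i\|_{P^{-1}}$. Draw $\zeta>0$ with density $\zeta e^{-\zeta^2/2}$, and set $v\leftarrow v-(\xi+\zeta)P^{-1}a_i/\|a_i\|_{P^{-1}}$.
> 4. Return the final position.

We call $P$ the *mass* and one call a *round*. We precompute $P^{-1}A^T$, $AP^{-1}A^T$ and a factorization of $P$ in $O(m^\omega)$ operations, and we maintain $x,v,Ax,Av$. A round then costs $O(m^2)$ operations plus $O(m)$ per collision.

**Lemma 1.** *Let $\nu=\nu_{\alpha P,y}$. Let the input law $\rho$ have bounded density, and put $E_0=\mathrm{KL}(\rho\|\nu)$. Let $\rho_t$ be the law of the position at time $t$ and $\rho^+$ the output law. The dynamics preserves $\nu$, and the following hold.*

*(a) If $\alpha=1$, then $\mathrm{KL}(\rho^+\|\nu)\le\frac23E_0$.*

*(b) If $\alpha=0$ and $W_P^2(\rho_t,\nu)\le\mathrm{KL}(\rho_t\|\nu)+\delta$ for all $t$, then $\mathrm{KL}(\rho^+\|\nu)\le\frac45E_0+\frac15\delta$.*

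*(c) Let $\mu'$ have bounded density and be supported on $\{s_i\ge\kappa\|a_i\|_{P^{-1}}\ \forall i\}$, where $\kappa>0$. The expected number of collisions is*
$$O\Big(\frac{E_0+\mathrm{KL}(\mu'\|\nu)+\operatorname{diam}_P(K)^2}{\kappa}\Big).$$

### 4.2 Learning the Mass from the Pressure

**Theorem 2 (Reverse Cramér–Rao inequality).** *For every polytope and every $\nu=\nu_{P,y}$ with $P\succ0$,*
$$\sum_{i=1}^m\frac{p_i}{\mathbb E_\nu s_i}\,a_ia_i^T\preceq\Sigma_\nu^{-1}.$$

The constant is sharp, since equality holds in the limiting case of independent exponential coordinates.

In equilibrium, the impulse given to facet $i$ per unit of time has mean $p_i$. Impulses therefore estimate the matrix in Theorem 2. The estimate need not concentrate, so we add the *inverses* of independent estimates, which requires only a bound on the mean.

Set
$$C=\ell^3\sqrt m,\qquad\sigma_1=m^{3/14},\qquad\sigma_2=m^{2/7},\qquad \Psi_\sigma(H)=\operatorname{tr}\big(D(H+\sigma^{-2}D)^{-1}\big).$$
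For a particle of mass $H+\sigma^{-2}D$, the quantity $\Psi_\sigma(H)$ is the sum of the mean squared speeds of the relative slacks $s_i/s_i(0)$. Let $t_*$ be the least power of two that is at least $m^{1/7}$, and put $\mathcal T=\{1,2,4,\dots,t_*\}$ and $n=t_*^2$.

> **Algorithm 2: Learn$(\nu)$**, where $\nu\propto e^{-Q}$ on $K$.
>
> 1. Let $z$ be the average of $\ell$ samples from $\nu$, and put $\hat a_i=a_i/s_i(z)$.
> 2. Repeat the following experiment $\ell$ times.
>    - Draw $X\sim\nu$ and $e\sim\mathrm{Exp}(1)$. Let $\Omega=K\cap\{Q\le Q(X)+e\}$.
>    - From $X$, run $n$ independent force-free thermal billiards in $\Omega$, with mass $D_z$, for time $t_*$.
>    - A collision that changes $D_zv$ by $-I\hat a_i$ has impulse $I$. Let $I_i^j(t)$ be the total impulse on facet $i$ in run $j$ up to time $t$.
>    - Put $w_i=\frac1m+\frac1n\sum_j\sum_{t\in\mathcal T}I_i^j(t)/t$ and $H=\sum_iw_i\hat a_i\hat a_i^T$.
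>    - Accept $H$ if $\Psi_\sigma(H)\le\ell^{c_1}m\sigma$ for $\sigma=\sigma_1,\sigma_2$.
> 3. Return $N=\big(D^{-1}+\sum_{\text{accepted}}H^{-1}\big)^{-1}$.

Here $c_1$ is a large constant. The $n$ runs are simulated together, as described in Appendix C. That simulation may omit a quarter of the runs from the sum, and it rejects an experiment that exceeds a fixed budget.

**Lemma 3.** *Let $\nu=\nu_{P,0}$ with $0\prec P\preceq2D/C$. Algorithm 2 uses $2\ell$ independent samples from $\nu$ and $\tilde O(m^\omega+m^{33/14})$ further operations. Its output always satisfies*
$$0\prec N\preceq D,\qquad\Psi_\sigma(N)\lesssim m\sigma\quad(\sigma=\sigma_1,\sigma_2).$$
*With high probability it also satisfies $N\preceq\ell\,\Sigma_\nu^{-1}$.*

### 4.3 The Sampler

Each phase uses the learned matrix both as the mass and as the next Gaussian factor. The new factor varies little under the old target. This forces the distance from the target to $\mu$ to fall geometrically, down to a level set by the term $\sigma_1^{-2}D$. A last, force-free phase removes the remaining error.

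> **Algorithm 3: Sample.**
>
> 1. Put $P_0=D/C$ and $k_*=\lceil\log m\rceil$. Write $\nu_k=\nu_{P_k,0}$.
> 2. For $k=0,\dots,k_*$, let $N_k=\mathrm{Learn}(\nu_k)$ and $P_{k+1}=(N_k+\sigma_1^{-2}D)/C$.
> 3. Put $M=N_{k_*}+\sigma_2^{-2}D$ and $P_*=M/(\ell^{c_2}m^{3/7})$, for a large constant $c_2$.
> 4. Draw a sample from $\nu_{k_*}$. Apply $\ell$ rounds with mass $P_*$ and $\alpha=0$, and return the result.
>
> To draw a sample from $\nu_k$, start uniformly in $\{\|x\|_D\le1\}$. Apply $\ell$ rounds with mass $P_0$ and then $\ell$ rounds with mass $P_k$, all with $\alpha=1$ and $y=0$.

**Theorem 4 (Main Result).** *Let $K$ be a polytope with $m$ constraints, given with a $\Lambda$-balanced point, and let $0<\epsilon<1/2$. Algorithm 3 returns a point whose law is within total variation distance $\epsilon$ of the uniform distribution on $K$. Its expected number of operations is*
$$\big(m^\omega+m^{33/14}\big)\big(\Lambda\log(m/\epsilon)\big)^{O(1)}.$$

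### 4.4 Arbitrary Polytopes

The analytic center $y_0$ satisfies $\sum_is_i(x)/s_i(y_0)=m$ for all $x$. An approximation of the kind produced by interior point methods is enough for us.

**Theorem 5.** *Let $K$ be any polytope, given with an interior point $y_0$ such that $\sum_is_i(x)/s_i(y_0)\le2m$ on $K$. One can sample within total variation distance $\epsilon$ of the uniform distribution on $K$ in $m^{5/2}\log^{O(1)}(m/\epsilon)$ expected operations.*

## References

- [CCLZ26] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
- [CF19] D. Cordero-Erausquin, A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*, 2019.
- [CFTZ21] A. Chalkis, V. Fisikopoulos, E. Tsigaridas, H. Zafeiropoulos. Geometric algorithms for sampling the flux space of metabolic networks. *SoCG*, 2021.
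- [Che73] P. Chernoff. Essential self-adjointness of powers of generators of hyperbolic equations. *J. Funct. Anal.*, 1973.
- [CK15] D. Cordero-Erausquin, B. Klartag. Moment measures. *J. Funct. Anal.*, 2015.
- [CLS19] M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. *STOC*, 2019.
- [CV18] B. Cousins, S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM J. Comput.*, 2018.
- [Fat19] M. Fathi. Stein kernels and moment maps. *Ann. Probab.*, 2019.
- [Fra97] M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.*, 1997.
- [GKV24] K. Gatmiry, J. Kelner, S. Vempala. Sampling polytopes with Riemannian HMC: faster mixing via the Lewis weights barrier. *COLT*, 2024.
- [GM83] M. Gromov, V. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 1983.
- [GP14] E. Gryazina, B. Polyak. Random sampling: billiard walk algorithm. *European J. Oper. Res.*, 2014.
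- [Kla23] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
- [KM22] A. Kolesnikov, E. Milman. Local $L^p$-Brunn–Minkowski inequalities for $p<1$. *Mem. AMS*, 2022.
- [KN12] R. Kannan, H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. *Math. Oper. Res.*, 2012.
- [LLV20] A. Laddha, Y. T. Lee, S. Vempala. Strong self-concordance and sampling. *STOC*, 2020.
- [LPST26] Y. P. Liu, R. Peng, A. Stepin, C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.
- [Lu26] J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint, 2026.
- [LV18] Y. T. Lee, S. Vempala. Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. *STOC*, 2018.
- [McC97] R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
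- [MV19] O. Mangoubi, N. Vishnoi. Faster polytope rounding, sampling, and volume computation via a sub-linear ball walk. *FOCS*, 2019.
- [MW26] P. Monmarché, L. Wang. On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. Preprint, 2026.
- [NW22] M. Nutz, J. Wiesel. Entropic optimal transport: convergence of potentials. *Probab. Theory Related Fields*, 2022.
- [OAI26a] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
- [OAI26b] OpenAI. The logarithmic Brun–Minkowski conjecture. Preprint, 2026.
- [Pey18] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.
- [PP14] A. Pakman, L. Paninski. Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians. *J. Comput. Graph. Statist.*, 2014.
- [SL19] R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.
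- [Str65] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Proof of the Pressure Inequality

### A.1 A Fourth-Order Bochner Inequality

Let $e^{-V}$ be a centered probability density on $\mathbb R^d$, with $V$ smooth and strongly convex. For a vector field $W$, put
$$\delta W=\langle\nabla V,W\rangle-\operatorname{div}W .$$
This is the adjoint of the gradient. It acts on matrix fields column by column, and it satisfies
$$\partial_i\delta W=\delta\,\partial_iW+(\nabla^2V\,W)_i. \tag{3}$$

We use the following facts about moment maps ([CK15]; [Fat19, Theorem 2.3 and Corollary 2.4]; see [CF19] for regularity). There is a smooth convex $\phi$ such that $\nabla\phi$ is a diffeomorphism carrying $e^{-\phi}$ to $e^{-V}$. The matrix field $\tau=(\nabla^2\phi^*)^{-1}$ is positive definite and bounded, and
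$$\delta(\tau e_j)=x_j. \tag{4}$$
Let $\mathcal Lu=\delta(\tau\nabla u)=\langle x,\nabla u\rangle-\operatorname{tr}(\tau\nabla^2u)$.

**Lemma 6.** *For $u\in C_c^\infty$, put $S=\tau\nabla^2u\,\tau$, $W=\delta S$ and $f=\delta W$. Then*
$$\mathbb Ef^2\ge\mathbb E\,W^T\nabla^2V\,W+\mathbb E\operatorname{tr}(\nabla^2V\,S\tau^{-1}S). \tag{5}$$
*Such functions $f$ are dense in the orthogonal complement of the affine functions in $L^2(e^{-V})$.*

*Proof.* The expressions below are covariant under linear changes of coordinates. To evaluate them at a point, we may therefore assume that $\tau=I$ and $\nabla^2u=\operatorname{diag}(\lambda)$ there. Since $\tau^{-1}$ is a Hessian, $c_{ijk}=\partial_k\tau_{ij}$ is symmetric in all three indices at that point. Write $t_{ijk}=\partial_{ijk}u$.

By (4), at this point
$$W_j=x_j\lambda_j-\sum_k(t_{kkj}+c_{kkj}\lambda_k)=\partial_j(\mathcal L-1)u.$$
Hence $W=\tau\nabla(\mathcal L-1)u$ and $f=\mathcal L(\mathcal L-1)u$ everywhere. It also follows that the Jacobian $\Gamma$ of $W$ is symmetric in these coordinates. So is $B=\tau\nabla^2u$, and thus $\operatorname{tr}(\Gamma-B)^2\ge0$.

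Integration by parts and (3) give
$$\mathbb Ef^2=\mathbb E\,W^T\nabla^2V\,W+\mathbb E\operatorname{tr}\Gamma^2 .$$
Let $R$ be the last term of (5). We must show that $\mathbb E\operatorname{tr}\Gamma^2\ge R$.

Apply (3) to $W=\delta S$ and integrate against $B$. Separately, apply (3) to (4) and integrate against $B^2$. This yields
$$\mathbb E\operatorname{tr}(\Gamma B)=R+\mathbb E\sum_{ijk}\partial_iS_{kj}\,\partial_kB_{ij},\qquad \mathbb E\operatorname{tr}B^2=R+\mathbb E\sum_{ijk}\partial_i\tau_{kj}\,\partial_k(B^2)_{ij}.$$
Omitting the indices on $c$ and $t$, we have
$$\partial_iS_{kj}=t+c(\lambda_j+\lambda_k),\qquad\partial_kB_{ij}=t+c\lambda_j,\qquad\partial_k(B^2)_{ij}=(\lambda_i+\lambda_j)(t+c\lambda_j).$$
Let $\bar\lambda$ be the mean of $\lambda_i,\lambda_j,\lambda_k$. Let $q_2$ be the sum of their squares and $e_2$ the sum of their three pairwise products. After symmetrizing in $i,j,k$, the two summands above become
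$$t^2+3tc\bar\lambda+\tfrac13c^2(q_2+e_2)\qquad\text{and}\qquad2tc\bar\lambda+\tfrac13c^2(q_2+e_2).$$
Since $9\bar\lambda^2=q_2+2e_2$ and $q_2\ge e_2$,
$$\mathbb E\operatorname{tr}\Gamma^2\ge2\,\mathbb E\operatorname{tr}(\Gamma B)-\mathbb E\operatorname{tr}B^2=R+\mathbb E\sum_{ijk}\Big[2(t+c\bar\lambda)^2+\tfrac19c^2(q_2-e_2)\Big]\ge R.$$
This proves (5).

For density, note that $\mathcal L$ is a weighted Laplacian for the metric $\tau^{-1}$. This metric is complete because $\tau$ is bounded. On a complete manifold, $C_c^\infty$ is a core for every power of such an operator [Che73], and hence for $\mathcal L(\mathcal L-1)$. The closure of the range is the orthogonal complement of the kernel.

For $u\in C_c^\infty$,
$$\mathbb E\,u\,\mathcal L(\mathcal L-1)u=\mathbb E\operatorname{tr}(\tau\nabla^2u)^2 .$$
Approximating an element of the kernel in the graph norm shows that its distributional Hessian vanishes. So the kernel contains only affine functions. Conversely, every $f=\delta\delta S$ is orthogonal to the affine functions. ∎

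### A.2 Proof of Theorem 2

Discard the constraints that do not define facets, since they have $p_i=0$. For $q>0$, let
$$V=\tfrac12\|x-y\|_P^2+\sum_ie^{-qs_i}+\text{const}.$$
Translate so that $e^{-V}$ is centered, and let $\Sigma$ be its covariance. Then
$$\nabla^2V=P+\sum_iw_ia_ia_i^T,\qquad w_i=q^2e^{-qs_i},\qquad\nabla w_i=qw_ia_i .$$
Define $r_i=\mathbb E[w_i\langle a_i,x\rangle]/\mathbb Ew_i$. By (4), $r_i\,\mathbb Ew_i=q\,\mathbb E[w_ia_i^T\tau a_i]>0$.

Take $S,W,f$ as in Lemma 6, and put
$$c_i=\mathbb E[w_i\langle a_i,W\rangle]=q\,\mathbb E[w_ia_i^TSa_i].$$
Apply Cauchy–Schwarz to each of these two expressions:
$$\mathbb E[w_i\langle a_i,W\rangle^2]\ge\frac{c_i^2}{\mathbb Ew_i},\qquad\mathbb E[w_ia_i^TS\tau^{-1}Sa_i]\ge\frac{c_i^2}{qr_i\,\mathbb Ew_i}.$$
By (5),
$$\mathbb Ef^2\ge\sum_i\frac{c_i^2}{\mathbb Ew_i}\cdot\frac{1+qr_i}{qr_i}. \tag{6}$$

Fix $\theta\in\mathbb R^d$, and let $g=\partial_\theta V-\langle\Sigma^{-1}\theta,x\rangle$. This function is orthogonal to the affine functions, and
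$$\mathbb Eg^2=\mathbb E\,\theta^T\nabla^2V\theta-\theta^T\Sigma^{-1}\theta\ge\sum_i\langle a_i,\theta\rangle^2\,\mathbb Ew_i-\theta^T\Sigma^{-1}\theta.$$
Since $\mathbb EW=0$, we have $\mathbb E[gf]=\mathbb E\,W^T\nabla^2V\theta=\sum_ic_i\langle a_i,\theta\rangle$. Cauchy–Schwarz, (6) and density now give
$$\mathbb Eg^2\le\sum_i\langle a_i,\theta\rangle^2\,\mathbb Ew_i\,\frac{qr_i}{1+qr_i}.$$
Comparing the two bounds on $\mathbb Eg^2$,
$$\sum_i\frac{\mathbb Ew_i}{1+qr_i}\langle a_i,\theta\rangle^2\le\theta^T\Sigma^{-1}\theta. \tag{7}$$

Let $q\to\infty$. The untranslated measures converge to $\nu$, together with their moments. Substituting $u=qs_i$ and using $\int e^{-u-e^{-u}}du=1$, dominated convergence gives $\mathbb Ew_i/q\to p_i$ and $\mathbb E[w_is_i]/q\to0$. Since $r_i=\mathbb Es_i-\mathbb E[w_is_i]/\mathbb Ew_i$, we get $r_i\to\mathbb E_\nu s_i$. The limit of (7) is the theorem. ∎

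## B Properties of the Billiard

In this appendix we use coordinates in which $P=I$ and $y=0$.

### B.1 Equilibrium

This subsection applies to $K$ and also to the bodies $\Omega$ of Algorithm 2. Let $\mathfrak m=\nu\otimes\mathcal N(0,I)$. The flow between collisions preserves $\mathfrak m$. Under the flux of $\mathfrak m$ through the boundary, the normal speed has density $\zeta e^{-\zeta^2/2}$ and is independent of the tangential velocity. The wall rule therefore maps the arriving flux to the departing flux.

Start from $\mathfrak m$. By induction on $j$, the intensity of the first $j$ collisions is at most the arriving flux. That flux is finite on bounded time intervals. So collisions do not accumulate, and tangential and corner collisions have probability zero. The same induction shows that the law at time $t$ is at most $\mathfrak m$, and hence equal to it.

In equilibrium, on any piece of the boundary,
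$$\text{the expected number of collisions and the expected sum of }\xi+\zeta\text{, per unit time, are each at most }\int\nu\,dS. \tag{8}$$
If the initial law is at most a constant times $\mathfrak m$, the same constant bounds all later laws and collision intensities.

### B.2 A Differential Inequality

Extend the process $(X_t,V_t)$ to negative times by running it from $(X_0,-V_0)$ and reversing time. Put $E(t)=\mathrm{KL}(\rho_t\|\nu)$. Let $\mathcal I(dt)$ be the expected total size of the jumps of $V$ in $dt$.

**Lemma 7.** *Let $\mu'$ be as in Lemma 1(c), with $\kappa=0$ allowed. Put $f(t)=\frac12W_I^2(\rho_t,\mu')$. In the sense of distributions,*
$$f''+\alpha f+\kappa\,\mathcal I\le2E_0-3E(t)+\mathrm{KL}(\mu'\|\nu). \tag{9}$$

*Proof.* Let $\mathcal K(t)=\mathbb E\,\mathrm{KL}(\mathrm{law}(V_t|X_t)\,\|\,\mathcal N(0,I))$. Data processing gives $\mathcal K(t)+E(t)\le E_0$.

*Regularization.* Let $\Xi$ be an independent centered vector with a smooth density supported in a ball of radius $r$. Put
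$$Z_t=X_t+\Xi,\qquad u=\mathbb E[V_t|Z_t],\qquad\Pi=\operatorname{Cov}(V_t|Z_t).$$
For $\eta>0$, let $F(Z)$ be the minimum of $\frac12\mathbb E|Z-Y|^2+\eta I(Z;Y)$ over couplings with $Y\sim\mu'$, where $I$ is mutual information. Entropic transport duality [NW22] says that
$$F(Z)=\max_g\Big\{\int g\,d\mu'+\mathbb E\varphi_g(Z)\Big\},\qquad\varphi_g(z)=-\eta\log\int e^{(g(y)-|z-y|^2/2)/\eta}\,d\mu'(y).$$
Let $\varphi_t=\frac12|z|^2-\psi_t$ be the optimal potential for $Z_t$. Then $\psi_t$ is convex and $\nabla\psi_t(Z_t)=\mathbb E[Y|Z_t]$. For fixed $\eta$, all derivatives of $\psi_t$ of positive order are bounded uniformly in $t$. They depend continuously on $t$, by compactness and the uniqueness of the potential up to a constant.

*Second differences.* Duality gives
$$F(Z_{t\pm h})\le F(Z_t\pm hu)+\mathbb E\big[\varphi_{t\pm h}(Z_{t\pm h})-\varphi_{t\pm h}(Z_t\pm hu)\big].$$
Since $u$ is a function of $Z_t$, reusing the coupling for $Z_t$ does not increase the mutual information. Hence
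$$F(Z_t+hu)+F(Z_t-hu)\le2F(Z_t)+h^2\mathbb E|u|^2 .$$
Taylor expansion around $Z_t$ gives
$$\mathbb E[\varphi_{t\pm h}(Z_t\pm hV_t)-\varphi_{t\pm h}(Z_t\pm hu)]=\tfrac12h^2\,\mathbb E\operatorname{tr}(\Pi\nabla^2\varphi_t)+o(h^2).$$
The remainder $R^\pm=Z_{t\pm h}-Z_t\mp hV_t$ is the integral of $(h-|s-t|)\,dV_s$ over the interval between $t$ and $t\pm h$. By Section B.1, it is $O(h^2)$ in $L^1$ and $O(h)$ in $L^4$. It is therefore $O(h^{4/3})$ in $L^2$, and it contributes $\mathbb E\langle\nabla\varphi_{t\pm h}(Z_t),R^\pm\rangle+o(h^2)$.

Add these estimates, divide by $h^2$, and integrate against a nonnegative test function. Letting $h\to0$,
$$\frac{d^2}{dt^2}F(Z_t)\le\mathbb E\big[|u|^2+\operatorname{tr}\Pi-\operatorname{tr}(\Pi\nabla^2\psi_t)\big]+\mathbb E\Big\langle Z_t-\nabla\psi_t(Z_t),\frac{dV_t}{dt}\Big\rangle. \tag{10}$$

*The force.* The point $\nabla\psi_t(Z_t)$ lies at distance at least $\kappa$ inside every facet. Collisions push inward, and $\Xi$ is centered and independent of them. So the collisions contribute at most $-\kappa\mathcal I$ to (10). The harmonic force contributes
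$$\tfrac\alpha2\,\mathbb E\big[|Y|^2-|Z_t|^2-|Z_t-Y|^2\big]+O(r),$$
where $\mathbb E|Z_t-Y|^2\ge W_I^2(Z_t,\mu')$.

*Removing the regularization.* As $\eta\to0$, $F(Z_t)\to\frac12W_I^2(Z_t,\mu')$. After normalization, every locally uniform limit $\psi$ of $\psi_t$ is a Brenier potential [NW22]. The Hessians converge weakly as positive matrix measures. The density of $Z_t$ times $\Pi$ is continuous and compactly supported. So the lower limit of $\mathbb E\operatorname{tr}(\Pi\nabla^2\psi_t)$ is at least $\mathbb E\operatorname{tr}(\Pi\nabla^2\psi)$, where $\nabla^2\psi$ is the absolutely continuous part of the Hessian.

Pointwise,
$$\operatorname{tr}(\Pi\nabla^2\psi)\ge d+\log\det\Pi+\log\det\nabla^2\psi .$$
Write $\mathsf h$ for differential entropy. The Monge–Ampère equation [McC97] gives $\mathbb E\log\det\nabla^2\psi=\mathsf h(\mu')-\mathsf h(Z_t)$. Since Gaussians maximize entropy for a given covariance,
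$$\mathbb E[|u|^2+\operatorname{tr}\Pi-d-\log\det\Pi]\le2\,\mathbb E\,\mathrm{KL}(\mathrm{law}(V_t|Z_t)\,\|\,\mathcal N(0,I))\le2\mathcal K(t).$$
The first term of (10) thus has upper limit at most $2\mathcal K(t)+\mathsf h(Z_t)-\mathsf h(\mu')$.

Now let $r\to0$, using upper semicontinuity of entropy on a compact set. Fatou's lemma justifies both limits in the time integral. We obtain
$$f''+\alpha f+\kappa\mathcal I\le2\mathcal K(t)-E(t)+\mathrm{KL}(\mu'\|\nu),$$
and $\mathcal K(t)\le E_0-E(t)$ gives (9). ∎

### B.3 Proof of Lemma 1

Take $\mu'=\nu$ and $\kappa=0$, and test (9) against $\sin t$ on $[0,\pi]$. Since $\int_0^\pi(f''+f)\sin t\,dt=f(0)+f(\pi)\ge0$,
$$0\le\int_0^\pi\big[2E_0-3E(t)+(1-\alpha)f(t)\big]\sin t\,dt .$$
By convexity, $\mathrm{KL}(\rho^+\|\nu)\le\frac12\int_0^\pi E(t)\sin t\,dt$. This proves (a). Inserting $f\le(E+\delta)/2$ proves (b).

For (c), test (9) against a fixed smooth, compactly supported, nonnegative function that equals $1$ on $[0,\pi]$. As $0\le f\le\operatorname{diam}(K)^2$,
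$$\kappa\,\mathcal I([0,\pi])=O\big(E_0+\mathrm{KL}(\mu'\|\nu)+\operatorname{diam}(K)^2\big).$$
Each collision contributes a fresh $\zeta$ with mean greater than $1$. So $\mathcal I([0,\pi])$ is at least the expected number of collisions. ∎

## C Proof of Lemma 3

The bound $N\preceq D$ is immediate. In coordinates with $D=I$,
$$\Psi_\sigma(N)=\operatorname{tr}\big(N^{-1}(I+\sigma^{-2}N^{-1})^{-1}\big).$$
Expand the first factor $N^{-1}$ as a sum and use monotonicity of the inverse in the second. This gives
$$\Psi_\sigma(N)\le\Psi_\sigma(D)+\sum_{\text{accepted}}\Psi_\sigma(H)\lesssim m\sigma .$$

By (F1), with high probability $s_i(z)$ is within a factor $2$ of $\mathbb E_\nu s_i$ for every $i$. Fix such a $z$. Rescale the constraints so that $s_i(z)=1$, and choose coordinates with $D_z=I$. Then $\hat a_i=a_i$ and $|a_i|\le1$. We have
$$\sum_ip_i\le2d,\qquad\mathbb E_\nu|x-z|^2=O(m),\qquad|\nabla Q|\lesssim1\ \text{ on }K. \tag{11}$$
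The first bound follows from the divergence theorem, which gives $\sum_ip_i\mathbb E_\nu s_i=d-\operatorname{tr}(P\Sigma_\nu)$. The second follows from (F1), and the third from (2).

Given $\Omega$, the point $X$ is uniform on $\Omega$. So every run is in equilibrium, and its position has law $\nu$ at every time. Average (8) over $\Omega$.

- On facet $i$, the collision rate and the impulse rate are at most $p_i$.
- On the curved wall, both rates are at most $\mathbb E_\nu|\nabla Q|\lesssim1$, by the coarea formula.

### C.1 Simulating the Runs Together

Let $\Delta=m^{-1/14}$. Initial and post-collision velocities have Gaussian tails. So with high probability, $|\langle a_i,v\rangle|\le\ell$ for all facets, runs and times. We analyze exact trajectories, with which the simulation below agrees on this event.

At each multiple of $\Delta$, call facet $i$ *near* for a run if $s_i\le\ell\Delta$. Only near facets can be hit before the next multiple. Divide each run into segments by cutting at these times and at its collisions with the curved wall.

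Precompute $\langle a_i,a_j\rangle$ and $\langle a_i,Pa_j\rangle$. During a segment, maintain $\langle x,Px\rangle$, $\langle x,Pv\rangle$ and $\langle v,Pv\rangle$. For the near facets only, also maintain
$$\langle a_i,x\rangle,\quad\langle a_i,v\rangle,\quad\langle a_i,Px\rangle,\quad\langle a_i,Pv\rangle,$$
and the coefficients of $a_i$ in the deviations of $x$ and $v$ from free flight. These quantities determine the next collision. Updating them costs $O(1)$ per near facet.

Advance every unfinished run by one segment. Then recover the full vectors for all runs with $O(1)$ products of an $m\times m$ matrix by an $m\times n$ matrix. Stop when three quarters of the runs have finished, and omit the others.

The number of batches is at most $t_*/\Delta+1$ plus four times the average number of curved-wall collisions per run. Its expectation is $\lesssim m^{3/14}$. Cutting the matrices into square blocks, a batch costs $O(m^2n^{\omega-2})=O(m^{2+1/7})$. The products therefore cost $\tilde O(m^{33/14})$ in expectation.

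It remains to count the near facets at a collision. Each of them has slack at most $h=2\ell\Delta$ at that moment. Let $\chi(s)=\min\{1,(2-s/h)_+\}$. The divergence theorem for the field $(x-z)\chi(s_j)$ gives
$$\sum_ip_i\,\mathbb E[\chi(s_j)\mid s_i=0]=\mathbb E_\nu\big[d\,\chi(s_j)+\chi'(s_j)(s_j-1)-\chi(s_j)\langle\nabla Q,x-z\rangle\big].$$
By (F1) and (11), the right side is $\lesssim m\Delta+\sqrt m\lesssim m\Delta$. Summing over $j$, a run costs $\tilde O(m^2\Delta)$ per unit of time in expectation. The total is $\tilde O(nt_*m^2\Delta)=\tilde O(m^{33/14})$.

Set the budget of an experiment to a large constant times these bounds, plus $O(m^\omega)$ for the precomputation and the tests. It is exceeded with probability at most $1/10$.

### C.2 An Experiment Is Accepted with Probability at Least $1/2$

We show that, with probability at least $4/5$, for every $t\in\mathcal T$,
$$H\text{ has }\lesssim m/t^2\text{ eigenvalues below }\tfrac12t^{-4}. \tag{12}$$
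The idea is that the particle moves almost freely along the corresponding eigenvectors. If there were many of them, it would travel too far.

Let $X_t^j$ be the position in run $j$. Let $U^j(t)$ be the total size of its velocity jumps at the curved wall up to time $t$. By (11) and Markov's inequality, with probability at least $9/10$,
$$\sum_iw_i\lesssim m,\qquad\frac1n\sum_j|X_t^j-X|\lesssim\sqrt m,\qquad\frac1n\sum_jU^j(t)\lesssim t\qquad(t\in\mathcal T). \tag{13}$$
Round each $w_i$ up to a power of two $\tilde w_i$, and let $\tilde H=\sum_i\tilde w_ia_ia_i^T$. Then $H\preceq\tilde H\preceq2H$. Under (13), $\tilde H$ belongs to a fixed family of at most $e^{m\ell}$ matrices.

Fix a matrix in this family and a time $t\in\mathcal T$. Let $\Pi$ be the projection onto its eigenvectors with eigenvalue at most $t^{-4}$, and let $k$ be the rank of $\Pi$. We need only consider $k\ge m\ell^2/t^2$. Define
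$$\mathcal A=\{\theta\in\operatorname{range}\Pi:\ k/2\le|\theta|^2\le2k,\ \ |\langle a_i,\theta\rangle|\le\ell|\Pi a_i|\ \ \forall i\}.$$
This set has standard Gaussian measure at least $1/2$ in the range of $\Pi$.

Call a velocity $v$ *good* if $\Pi v$ is within distance $\sqrt k/8$ of $\mathcal A$. In that case some $\theta\in\mathcal A$ has $\langle\theta,v\rangle\ge k/4$. By Gaussian concentration, an initial velocity is good except with probability $e^{-k/128}$. The initial velocities are independent, so at least half are good except with probability $2^ne^{-nk/256}$.

Since $nk\ge m\ell^2$, a union bound makes this true for the whole family and all $t$, with probability at least $9/10$. In particular, it is true for the matrix $\tilde H$ that the runs actually produce.

For a good run, take the inner product of its displacement with its vector $\theta$ and divide by $t$. This gives
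$$\frac k4\le\sqrt{2k}\,\Big(\frac{|X_t^j-X|}t+U^j(t)\Big)+\ell\sum_iI_i^j(t)\,|\Pi a_i| .$$
At least $n/4$ runs are both good and retained. Average over them, using $\frac1n\sum_jI_i^j(t)\le tw_i$ and
$$\sum_iw_i|\Pi a_i|\le\Big(\sum_iw_i\Big)^{1/2}\big(\operatorname{tr}\Pi\tilde H\big)^{1/2}\lesssim\frac{\sqrt{mk}}{t^2}.$$
With (13), we get $\sqrt k\lesssim\sqrt m/t+t$. Since $t^2=O(\sqrt m)$, this proves (12).

Now let $\sigma\le\sigma_2\le t_*^2$, and group the eigenvalues of $H$ by the thresholds in (12). Then
$$\operatorname{tr}(H+\sigma^{-2}I)^{-1}\lesssim m+\sum_{t\in\mathcal T}\frac m{t^2}\min(t^4,\sigma^2)\lesssim m\sigma .$$
By (2), $D\preceq\ell^2I$. So the eigenvalues of $H$ relative to $D$ are at least $\ell^{-2}$ times its ordinary eigenvalues, and $\Psi_\sigma(H)\lesssim m\sigma$. For large $c_1$, and allowing for the budget, the experiment is accepted with probability at least $1/2$.

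### C.3 The Covariance Bound

We have $\mathbb Ew_i\le1/m+|\mathcal T|p_i$. Also $\sum_ia_ia_i^T=I$ and $\operatorname{tr}\Sigma_\nu=O(m)$. Theorem 2 therefore gives
$$\mathbb EH\preceq\ell\,\Sigma_\nu^{-1}.$$
For each experiment, put
$$Y=\mathbf 1_{\text{accepted}}\,(H+\ell\Sigma_\nu^{-1})^{-1}.$$
Then $0\preceq Y\preceq\Sigma_\nu/\ell$. Conditioning on acceptance at most doubles the bound on the mean of $H$. Operator convexity of the inverse then gives $\mathbb EY\succeq\Sigma_\nu/(6\ell)$.

The $\ell$ experiments are independent given $z$. By the matrix Chernoff inequality [Tro12], their sum satisfies $\sum Y\succeq\Sigma_\nu/12$ except with probability $de^{-\ell/48}$. Since $N^{-1}\succeq\sum Y$, the lemma follows. ∎

## D Proof of Theorem 4

### D.1 The Number of Collisions

**Lemma 8.** *For every $u\in[0,1]^m$,*
$$\mu\big(s_i\ge\tfrac12u_i\,\mathbb E_\mu s_i\ \ \forall i\big)\ge e^{-2\sum_iu_i}.$$

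*Proof.* By Prékopa's theorem, the logarithm of the left side is concave in $u$. It therefore suffices to treat the indicator $u$ of a set $F$.

Let $g$ be the density of the marginal of $\mu$ on the span of $\{a_i:i\in F\}$. Let $j\le|F|$ be its dimension and $c$ its centroid. By log-concavity and (F2), $g((x+c)/2)\ge e^{-j/2}g(x)$. The image of the support under $x\mapsto(x+c)/2$ thus has mass at least $2^{-j}e^{-j/2}\ge e^{-2|F|}$. It lies in the required set. ∎

Suppose $M'=N+\sigma^{-2}D$, where $\Psi_\sigma(N)\lesssim m\sigma$. Put
$$u_i=\frac{\|a_i\|_{M'^{-1}}}{\sigma s_i(0)}\le1 .$$
Then $\sum_iu_i\le\sqrt{m\Psi_\sigma(N)}/\sigma\lesssim m/\sqrt\sigma$. Let $\mu'$ be $\mu$ conditioned on the event of Lemma 8. Since the origin is balanced,
$$\mathrm{KL}(\mu'\|\mu)\lesssim m/\sqrt\sigma,\qquad\|a_i\|_{M'^{-1}}\lesssim\sigma s_i\ \text{ on the support of }\mu'. \tag{14}$$

By (2), each potential $Q_k=\frac12\|x\|_{P_k}^2$ is $\lesssim\sqrt m$ on $K$. So relative entropies with respect to $\mu$ and any of the $\nu_k$ differ by $\tilde O(\sqrt m)$. Also, every mass that we use gives $K$ a squared diameter $\lesssim m^{4/7}$. We now apply Lemma 1(c) with (14).

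- *Mass $P_0$.* Take $N=0$ and $\sigma=1$. The uniform law on the Dikin ellipsoid has $E_0\lesssim m$, by (2). A round has $\tilde O(\sqrt C\,m)=\tilde O(m^{5/4})$ expected collisions. By Lemma 1(a), all later rounds start with $E_0\lesssim\sqrt m$.
- *Mass $P_k$, $k\ge1$.* Here $1/\kappa\lesssim\sigma_1\sqrt C$. A round has $\tilde O(\sqrt C\,m\sqrt{\sigma_1})=\tilde O(m^{19/14})$ expected collisions.
- *Mass $P_*$.* Here $1/\kappa\lesssim\sigma_2m^{3/14}$. A round has $\tilde O(m^{3/14}\,m\sqrt{\sigma_2})=\tilde O(m^{19/14})$ expected collisions.

These bounds use only the conclusions of Lemma 3 that always hold. There are $\ell^{O(1)}$ rounds, and a collision costs $O(m)$. Together with Lemma 3, this proves the bound on the running time.

### D.2 The Targets Approach $\mu$

By Lemma 1(a) and Pinsker's inequality, each sample from $\nu_k$ has total variation error $e^{-\Omega(\ell)}$. By coupling, we may treat these samples as exact. We may also assume that $N_k\preceq\ell\,\Sigma_{\nu_k}^{-1}$ for all $k$.

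For a function $Q$, define
$$J(Q)=\inf_c\log\mathbb E_\mu e^{4|Q-c|}.$$

**Lemma 9.** *Let $\nu\propto e^{-Q}\mu$. Then*
$$\mathbb E_\nu\Big(\frac{d\mu}{d\nu}\Big)^2\le e^{J(Q)/2},\qquad\mathbb E_\mu\Big(\frac{d\nu}{d\mu}\Big)^2\le e^{J(Q)}. \tag{15}$$
*For every function $Q'$ and constant $c$,*
$$J(Q')\le\tfrac14J(Q)+\tfrac12\log\mathbb E_\nu e^{8|Q'-c|}. \tag{16}$$

*Proof.* The first quantity in (15) equals $\mathbb E_\mu e^{Q}\,\mathbb E_\mu e^{-Q}$. The second is at most $\mathbb E_\mu e^{-2Q}(\mathbb E_\mu e^Q)^2$. Neither changes when a constant is subtracted from $Q$, so Jensen's inequality gives (15). For (16), apply Cauchy–Schwarz to $\mathbb E_\nu\big[\frac{d\mu}{d\nu}e^{4|Q'-c|}\big]$. ∎

Write
$$Q_{k+1}=\frac{\|x\|_{N_k}^2}{2C}+\frac{\|x\|_D^2}{2C\sigma_1^2}.$$
Since $N_k\preceq D$, the first term is $\ell^{-2}$-Lipschitz on $K$ in the norm $\|\cdot\|_{N_k}$. By (F3), the Poincaré constant of $\nu_k$ in that norm is $O(\ell^2)$. The second term is $\lesssim m^{1/14}$ pointwise. So (F3) and (16) give
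$$J(Q_{k+1})\le\tfrac14J(Q_k)+\tilde O(m^{1/14}).$$
As $J(Q_0)\lesssim\sqrt m$, we conclude that
$$J:=J(Q_{k_*})\lesssim m^{1/14}. \tag{17}$$

### D.3 The Last Phase

Write $\nu=\nu_{k_*}$ and $N=N_{k_*}$. Linear functionals have exponential tails under $\nu$. Transferring these tails by (15) gives $\Sigma_\mu\preceq O((1+J)^2)\Sigma_\nu$. Together with $\operatorname{tr}(D\Sigma_\mu)\lesssim m$ and (F3), this bounds the Poincaré constant of $\mu$ by
$$\tilde O(m^{1/7})\ \text{ in }\|\cdot\|_N,\qquad\tilde O(m^{3/7})\ \text{ in }\|\cdot\|_M. \tag{18}$$

We first claim that
$$\log\mathbb E_\mu(d\rho/d\mu)^2\lesssim m^{1/14}\quad\Longrightarrow\quad W_M^2(\rho,\mu)\lesssim m^{3/7}. \tag{19}$$
If $\rho(U)>1/m$, Cauchy–Schwarz gives $\log(1/\mu(U))\lesssim m^{1/14}$. By (F3) and (18), the enlargement $U^r$ in $\|\cdot\|_N$ has $\mu(U^r)\ge1-1/m$ for some $r\lesssim m^{1/7}$. Hence $\rho(U)\le\mu(U^r)+1/m$ for every $U$.

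Strassen's theorem [Str65] gives a coupling in which the $N$-distance exceeds $r$ with probability at most $1/m$. By (2), the expected squared $M$-distance in this coupling is $\lesssim r^2+1+m/\sigma_2^2$. This proves (19).

Now let $\rho=h\mu$ be the law of the position at any time of the last phase, and put $E=\mathrm{KL}(\rho\|\mu)$. By (15) and data processing, $\mathbb E_\mu h^2\le e^J$. Let $\delta=\epsilon^2/100$. We show that
$$W_M^2(\rho,\mu)\lesssim m^{3/7}(E+\delta). \tag{20}$$
If $E$ is above a small constant, this follows from (19). Otherwise, we use
$$h\log h-h+1\ge c\big[(h-2)_++(\min(h,2)-1)^2\big].$$
It shows that $\eta=\mathbb E_\mu(h-2)_+$ is $O(E)$, and so at most $1/2$. Write $\rho=(1-\eta)\rho_1+\eta\rho_2$, with densities proportional to $\min(h,2)$ and $(h-2)_+$.

- We have $\chi^2(\rho_1\|\mu)=O(E)$. So (F3) and (18) give $W_M^2(\rho_1,\mu)\lesssim m^{3/7}E$.
- If $\eta\ge\delta/m$, then (19) applies to $\rho_2$, and $\eta W_M^2(\rho_2,\mu)\lesssim m^{3/7}E$.
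- If $\eta<\delta/m$, then (2) gives $\eta W_M^2(\rho_2,\mu)\lesssim\delta$.

Convexity of $W_M^2$ proves (20).

For large $c_2$, (20) is the hypothesis of Lemma 1(b) for the mass $P_*$. After $\ell$ rounds, the relative entropy with respect to $\mu$ is at most $2\delta$. Pinsker's inequality, the truncation in Section 3.3 and the failure events together give total variation error at most $\epsilon$. ∎

## E Proof of Theorem 5

We compute an $O(1)$-balanced point of the original polytope. In this appendix, $\ell=c_0\log(m/\epsilon)$. For a center $y_k$, put
$$P_k=\frac{D_{y_k}}{m\ell},\qquad\nu_k=\nu_{P_k,y_k},\qquad Q_k=\tfrac12\|x-y_k\|_{P_k}^2 .$$
Let $z_k$ be the average of $\ell$ samples from $\nu_k$, and set $y_{k+1}=(y_0+z_k)/2$. At every center, the ratios $r_i=s_i(x)/s_i(y_k)$ have sum at most $4m$ on $K$. Thus
$$0\le Q_k=\frac1{2m\ell}\sum_i(r_i-1)^2\le\frac{1+4\max_ir_i}{2\ell}=O(m). \tag{21}$$

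*Cost.* To sample $\nu_k$, start uniformly in the Dikin ellipsoid at $y_k$ and apply $\ell$ rounds with mass $P_k$, center $y_k$ and $\alpha=1$. By (21), the initial relative entropy and the squared diameter are $\lesssim m$.

Let $\mu'$ be the law of $(X+y_k)/2$ for $X\sim\nu_k$. Since $Q_k$ decreases toward $y_k$, we have $\mathrm{KL}(\mu'\|\nu_k)\le d\log2$. Lemma 1(c) applies with $\kappa=1/(2\sqrt{m\ell})$. A round therefore has $\tilde O(m^{3/2})$ expected collisions and costs $\tilde O(m^{5/2})$. By Lemma 1(a), we may again treat the samples as exact.

*Convergence.* With high probability, $s_i(y_{k+1})\ge\frac14\mathbb E_{\nu_k}s_i$ for all $i$. By (F1), the ratios at $y_{k+1}$ then satisfy $\mathbb E_{\nu_k}e^{\max_ir_i/8}\le2m$. Jensen's inequality and (21) give $\log\mathbb E_{\nu_k}e^{8Q_{k+1}}\le1$. By (16),
$$J(Q_{k+1})\le\tfrac14J(Q_k)+\tfrac12 .$$
After $O(\log m)$ phases, $J(Q_k)\le1$. By (15), (F1) and Cauchy–Schwarz, $\mathbb E_{\nu_k}s_i$ and $\mathbb E_\mu s_i$ are then within a constant factor of each other. So $z_k$ is $O(1)$-balanced, except with probability at most $\epsilon^2/10$.

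Finally, apply Theorem 4 with accuracy $\epsilon/2$, and stop it after $10/\epsilon$ times its expected cost bound. Stopping changes the output law by at most $\epsilon/10$ when $z_k$ is balanced. It also keeps the contribution of the failure event to the expected cost within the stated bound. ∎
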